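\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Su}{\mathbf{S}_{\rm u}}
\newcommand{\Sh}{\widehat{\mathbf{S}}}
\newcommand{\Rh}{\widehat{\mathbf{R}}}
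\newcommand{\Ch}{\widehat{\mathbf{C}}}
\newcommand{\Kh}{\widehat{\mathbf{K}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Mb}{M_{\rm b}}
\newcommand{\so}{\sigma_{\rm o}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Impact of randomised normalisation on the conditioning of variational
data assimilation with correlated observation errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion operators offer an affordable representation of spatially correlated
observation errors in variational data assimilation. Goux et al.\ showed that they
can also improve its conditioning. When the background errors are smoother than the
observation errors, the condition number of the preconditioned Hessian matrix remains
bounded as the observations become dense, whereas with a diagonal observation-error
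covariance matrix ($\bR$) it grows like the number $m$ of observations. That analysis
takes the normalisation factors of the diffusion operator as known. When they are not
known, a standard method is to estimate them from $N$ random samples, with a relative
error of order $N^{-1/2}$.

In this article, we determine how much of the improvement survives this estimation
when the estimates are not filtered. For arbitrary covariance matrices and linear
observation operators, with fewer observations than state variables, the expected
condition number is at least $1/(2N+1)$ times the one obtained with a diagonal $\bR$.
We then consider uniform periodic grids in dimension $d$, diffusion operators with a
smooth tensor and an even number $\Mo>d/2$ of steps, a smoother background, and
$N>12\Mo$. As the grid is refined with $N/m\to0$, the ratio of the two condition
numbers is asymptotic to exactly $1/N$, whatever the length-scales, and no unbiased
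estimator based on $N$ samples has an asymptotically smaller expected ratio. In this
setting, the fully converged analysis is asymptotically optimal at the observation
points if and only if $N/m\to\infty$. If $N/m\to0$, it is asymptotically no more
accurate than the raw observations. A low-pass filter applied to the estimates
restores a bounded expected condition number.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Variational data assimilation estimates the state of the atmosphere or ocean by
minimising a weighted least-squares cost function. The weights are the inverses of
the background- and observation-error covariance matrices, $\bB$ and $\bR$. The
minimisation is usually carried out with a conjugate gradient method preconditioned
by $\bB$. Since few iterations can be afforded, the condition number of the
preconditioned Hessian matrix $\bS$ is an important consideration in the design of
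both covariance models.

Dense satellite observations often have spatially correlated errors. These
correlations can be modelled with an implicit diffusion operator, whose inverse is
sparse \citep{Guillet_2019}, and this approach has been implemented in a global ocean
system \citep{Goux_2025}. A diffusion operator becomes a correlation operator only
after it has been rescaled to have a unit diagonal. When the diffusion tensor or the
mesh varies in space, the {\it normalisation factors} that achieve this have no closed
form. Their brute-force computation takes one application of a square root of the
operator per point. The standard alternative is {\it randomisation}
\citep{Fisher_1995,Weaver_2001}, in which the square root is applied to $N$ random
vectors and the sample variance is taken at each point.

In previous work, \citet{Haben_2011} studied the conditioning of $\bS$ for a diagonal
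$\bR$, and \citet{Tabeart_2022} derived bounds for a general $\bR$.
\citet{Goux_2022} computed the spectrum of $\bS$ when both matrices are diffusion
operators with constant parameters on a circle. They measured the effect of the
correlations by the ratio $\chi$ of the condition number to its value with a diagonal
$\bR$. If $\bR$ uses fewer diffusion steps than $\bB$ ($\Mo<\Mb$), their formulae
imply that $\chi$ decreases like $1/m$ as the number $m$ of observations grows. They
also derived rules for choosing the length-scale of $\bR$ to make $\chi$ small, and
they left the extension to spatially varying and anisotropic tensors as future work.
In that extension, the normalisation factors are no longer known.

Normalisation methods have mainly been assessed by their pointwise accuracy
\citep{Yaremchuk_2012,Weaver_2021}. By this criterion, the sample size needed at
each point does not depend on the resolution. Bounds that involve the spectra of
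$\bB$ and $\bR$ separately suggest the same conclusion, since a small diagonal
rescaling changes every eigenvalue of $\bR$ by a small relative amount. It is known
in spatial statistics, however, that close covariance matrices can have rather
different inverses \citep{Guinness_2022}, and that the efficiency of prediction with
a misspecified Mat\'ern-type model depends on the function space defined by the
inverse \citep{Bolin_2023}. We are not aware of any earlier bound on the effect of
estimated normalisation factors on the conditioning or on the analysis.

In this article, we show that the gain in conditioning found by \citet{Goux_2022} is
limited by the sample size. With unfiltered randomisation, the expectation of $\chi$
is at least $1/(2N+1)$ for {\it every} $\bB$, $\bR$ and linear observation operator,
provided that there are fewer observations than state variables. For diffusion
operators with smooth tensors on uniform periodic grids of any dimension (with $\Mo$
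even, $d/2<\Mo<\Mb$ and $N>12\Mo$), we identify the effect to leading order as the
grid is refined. In the Hessian matrix, randomisation acts as the substitution
\begin{equation}
 \bR^{-1}\;\longrightarrow\;\bR^{-1}+\frac{1}{N\so^2}\,\bI_m ,
 \label{eq_substitution}
\end{equation}
where $\so^2$ is the observation-error variance. It is as though each observation
were assimilated a second time, with an uncorrelated error of variance $N\so^2$. In
this setting, the exact condition number and the optimal analysis are recovered when
$N/m\to\infty$, and the optimal analysis is recovered only then. Unfiltered
randomisation is therefore asymptotically more expensive than brute force.

Several ingredients of the proofs are classical. The covariance of the sampling noise
in a variance field is a Schur square, a fact that \citet{Raynaud_2009} used to design
filters. We combine an expansion of this kind with an inequality of
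\citet{Fiedler_1961}. The information matrix for variances with known correlations
appears in \citet{Styan_1973}. The constant in \eqref{eq_substitution} comes from a
quadratic-variation argument in the spirit of \citet{Baxter_1956}, which we need
uniformly in $N$.

The article is organised in the following way. Section~\ref{sec_problem} describes the
least-squares problem, the randomisation method and the diffusion models.
Section~\ref{sec_conditioning} establishes the general lower bound, the exact
asymptotics, and the lower bounds for other unbiased estimators.
Section~\ref{sec_accuracy} treats the accuracy of the analysis and the effect of
filtering. Section~\ref{sec_conclusions} gives a summary and conclusions. The longer
proofs are in Appendices~\ref{app_structure}--\ref{app_accuracy}.

\section{The weighted least-squares problem}
\label{sec_problem}

\subsection{Problem formulation: variational data assimilation}

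Let $\bB=\bU\bU^\tp\in\mathbb{R}^{n\times n}$ and $\bR\in\mathbb{R}^{m\times m}$ be
symmetric positive-definite (SPD), and let $\bH\in\mathbb{R}^{m\times n}$ be a linear
observation operator. We assume throughout that $m<n$. Given the innovation vector
$\mathbf{d}$, the analysis increment minimises
\[
 J(\delta\mathbf{x})=\tfrac12\,\delta\mathbf{x}^\tp\bB^{-1}\delta\mathbf{x}
 +\tfrac12\,(\bH\delta\mathbf{x}-\mathbf{d})^\tp\bR^{-1}(\bH\delta\mathbf{x}-\mathbf{d}).
\]
The $\bB$-preconditioned Hessian matrix is
\begin{equation}
 \bS=\bI_n+\bU^\tp\bH^\tp\bR^{-1}\bH\bU .
 \label{eq_S}
\end{equation}
Its smallest eigenvalue is one, so its condition number is
$\kappa(\bS)=\lambda_{\max}(\bS)$. If $\bG=\bH\bB\bH^\tp$ is invertible, then
\begin{equation}
 \kappa(\bS)=1+\max_{u\neq0}\frac{u^\tp\bR^{-1}u}{u^\tp\bG^{-1}u}.
 \label{eq_rayleigh}
\end{equation}

We write $\bR=\boldsymbol{\Sigma}\bC\boldsymbol{\Sigma}$, where $\boldsymbol{\Sigma}$
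is the diagonal matrix of standard deviations and $\bC$ has a unit diagonal. Let $\Su$
be the matrix \eqref{eq_S} with $\bR$ replaced by $\boldsymbol{\Sigma}^2$. Following
\citet{Goux_2022}, we set $\chi=\kappa(\bS)/\kappa(\Su)$.

The symbol $\circ$ denotes the Schur (entrywise) product, and $\bC^{\circ k}$ is the
$k$-th Schur power. We write $\succeq$ for the positive-semidefinite order, $\bD_u$
for the diagonal matrix built from a vector $u$, $e_k$ for the coordinate vectors and
$\one$ for the vector of ones. Products and powers of vectors are taken entrywise.

\subsection{Weighting matrices with estimated normalisation factors}
\label{sec_randomisation}

A correlation model has the form $\bC=\bD_g^{-1}\bQ\bD_g^{-1}$, where $\bQ=\bV\bV^\tp$
is an SPD matrix that is available as an operator, and $g_i=[\bQ]_{ii}^{1/2}$. The
normalisation factors are the numbers $1/g_i$. Randomisation draws independent
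vectors $z_1,\dots,z_N\sim\mathcal{N}(0,\bI_m)$ and replaces $g$ by
\[
 \widehat g=\Big(\frac1N\sum_{j=1}^N(\bV z_j)^2\Big)^{1/2}.
\]
The vectors $\epsilon_j=\bD_g^{-1}\bV z_j$ are independent with law
$\mathcal{N}(0,\bC)$, and the ratio $s=\widehat g/g$ is
\begin{equation}
 s=\Big(\frac1N\sum_{j=1}^N\epsilon_j^2\Big)^{1/2}.
 \label{eq_s}
\end{equation}
Since $|s_i-1|\le|s_i^2-1|$, we have $\E(s_i-1)^2\le2/N$ at any resolution.

The weighting matrix that enters the cost function is then
\begin{equation}
 \Rh^{-1}=\boldsymbol{\Sigma}^{-1}\Ch^{-1}\boldsymbol{\Sigma}^{-1},
 \qquad
 \Ch^{-1}=\bD_s\bC^{-1}\bD_s=\bC^{-1}\circ(ss^\tp).
 \label{eq_Rhat}
\end{equation}
We denote by $\Sh$ the corresponding Hessian matrix \eqref{eq_S}, and we set
$\widehat\chi=\kappa(\Sh)/\kappa(\Su)$. The expectation $\E$ is taken over the samples
$z_j$, which are independent of the background and observation errors.

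\subsection{Diffusion operators with spatially varying tensors}
\label{sec_diffusion}

The general lower bounds need no further structure. For the asymptotic results, we
place the observations on a uniform grid of spacing $h$ in the periodic unit cube of
dimension $d$, so that $m=h^{-d}$. Vectors in $\mathbb{R}^m$ are regarded as functions
of the grid point $x$. Let $\partial_k$ be the forward difference quotient in direction
$k$, and let $\boldsymbol{\Delta}_h=-\sum_k\partial_k^\tp\partial_k$. We use the inner
product and the discrete Sobolev norms
\[
 \langle u,u'\rangle=\frac1m\,u^\tp u',\qquad
 \|u\|_r^2=\langle u,(\bI_m-\boldsymbol{\Delta}_h)^r u\rangle .
\]
The letter $c$ denotes positive constants that do not depend on $h$ or $N$, and
$\asymp$ denotes a two-sided bound with such constants.

\begin{assumption}
\label{as_R}
We have $\bR=\so^2\bC$ with $\so$ fixed, and $\bC$ is obtained by normalising
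\[
 \bQ=h^{-d}\,\bT^{-\Mo},\qquad
 \bT=\bI_m+\sum_{k,l=1}^d\partial_k^\tp\,\bD_{\mu_{kl}}\,\partial_l .
\]
Here $\mu$ is a fixed, infinitely differentiable, periodic field of SPD tensors,
$\Mo>d/2$ is a fixed even integer, and $\bV=h^{-d/2}\bT^{-\Mo/2}$.
\end{assumption}

\begin{assumption}
\label{as_B}
The matrix $\bG=\bH\bB\bH^\tp$ is invertible, and
$u^\tp\bG^{-1}u\asymp\|u\|_{\Mb}^2$ for a fixed integer $\Mb>\Mo$.
\end{assumption}

For $d=1$ and $\mu=L_{\rm o}^2$, Assumption~\ref{as_R} describes the model of
\citet{Goux_2022}, with $\so^2$ taken as the actual value of its constant diagonal. An
even $\Mo$ is the usual way of obtaining the square root that randomisation requires.
It is convenient to write
\[
 a(u,u')=u^\tp\bC^{-1}u',\qquad b(u,u')=u^\tp\bG^{-1}u',\qquad \cA=\bT^{\Mo/2}\bD_g .
\]
It follows directly from the definitions that
\begin{equation}
 a(u,u')=\langle\cA u,\cA u'\rangle,\qquad \cA\epsilon_j=\sqrt m\,z_j .
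 \label{eq_white}
\end{equation}

\begin{lemma}
\label{lm_structure}
Let Assumption~\ref{as_R} hold.
\begin{enumerate}
\item[(i)] The vector $g$ is the restriction to the grid of a function that is at
least one, and whose derivatives of each order are bounded independently of $h$.
\item[(ii)] We have $a(u,u)\asymp\|u\|_{\Mo}^2$ and
$\|\cA^\tp\cA u\|_0\asymp\|u\|_{2\Mo}$.
\item[(iii)] Assumption~\ref{as_B} holds if $\bB$ is a model of the same type, with
its own variance and tensor and an even $\Mb>\Mo$, on a grid that is finer by an
integer factor $\zeta\ge2$, and $\bH$ selects the observation grid.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_structure}.
\end{proof}

\section{Conditioning of the preconditioned linear system}
\label{sec_conditioning}

We first recall the spectrum of $\bS$ in the case of constant parameters, for which
no factors need to be estimated.

\begin{theorem}[Lemma~2 and Theorem~3 of \citet{Goux_2022}]
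\label{th_goux}
Let $\bB$ and $\bR$ be diffusion models on a circle with constant length-scales
$L_{\rm b}$ and $L_{\rm o}$, on grids of spacing $h/\zeta$ and $h$, and let $\bH$
select the observation grid. Then $\bS$ has $n-m$ eigenvalues equal to one. The others
are, for $0\le i<m$,
\[
 1+\frac{\lambda_i(\bG)}{\lambda_i(\bR)}
 =1+\frac{\sigma_{\rm b}^2\nu_{\rm b}L_{\rm b}}{\so^2\nu_{\rm o}L_{\rm o}}
 \sum_{r=0}^{\zeta-1}
 \frac{\big[1+4(L_{\rm o}/h)^2\sin^2(\pi i/m)\big]^{\Mo}}
      {\big[1+4(\zeta L_{\rm b}/h)^2\sin^2(\pi(i+rm)/n)\big]^{\Mb}},
\]
where $\sigma_{\rm b}^2$ and $\so^2$ are the nominal variances, and the analytical
normalisation constants $\nu_{\rm b}$ and $\nu_{\rm o}$ depend only on $\Mb$ and $\Mo$.
\end{theorem}

For $\Mo<\Mb$, these eigenvalues remain bounded as $h\to0$. This property does not rely
on constant parameters. Under Assumptions~\ref{as_R} and~\ref{as_B},
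Equation~\eqref{eq_rayleigh} and Lemma~\ref{lm_structure} give
\begin{equation}
 \kappa(\bS)\asymp1,\qquad \kappa(\Su)-1\asymp m,\qquad \chi\asymp1/m .
 \label{eq_exact_orders}
\end{equation}
With exact normalisation, the gain from accounting for correlations is thus unbounded.
We now examine what remains of it with estimated factors.

\subsection{A lower bound for general covariance matrices}
\label{sec_general}

The case $k=1$ of the following lemma is due to \citet{Fiedler_1961}. We include the
short proof.

\begin{lemma}
\label{lm_fiedler}
If $\bC$ is SPD with a unit diagonal, then $\bC^{-1}\circ\bC^{\circ k}\succeq\bI_m$
for every integer $k\ge1$.
\end{lemma}
\begin{proof}
For $u\in\mathbb{R}^m$, the number $u^\tp(\bC^{-1}\circ\bC)u$ is the squared Frobenius
norm of $\bC^{-1/2}\bD_u\bC^{1/2}$. It is therefore at least the sum of the squared
eigenvalues of this matrix, which is $u^\tp u$. For $k>1$, we apply the Schur product
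theorem to
$\bC^{-1}\circ\bC^{\circ k}-\bI_m=(\bC^{-1}\circ\bC-\bI_m)\circ\bC^{\circ(k-1)}$.
\end{proof}

The next lemma applies to any rule that treats the samples one point at a time.

\begin{lemma}
\label{lm_pointwise}
Let $f$ be square-integrable for the standard Gaussian measure on $\mathbb{R}^N$, and
let $s_i=f(X_i)$, where $X_i=([\epsilon_1]_i,\dots,[\epsilon_N]_i)$. Then
\[
 \E\big[\bD_s\bC^{-1}\bD_s\big]\succeq(\E f)^2\,\bC^{-1}+\Var(f)\,\bI_m .
\]
\end{lemma}
\begin{proof}
Let $p_k\ge0$ be the squared norm of the component of degree $k$ in the Hermite
expansion of $f$. Then $p_0=(\E f)^2$ and $\sum_{k\ge1}p_k=\Var(f)$. The vectors $X_i$
are jointly Gaussian, with $\E[X_iX_l^\tp]=[\bC]_{il}\bI_N$. Mehler's formula
\citep[Chapter~4]{Janson_1997} gives
\begin{equation}
 \E[s_is_l]=F\big([\bC]_{il}\big),\qquad F(\rho)=\sum_{k\ge0}p_k\rho^k .
 \label{eq_mehler}
\end{equation}
Hence $\E[\bD_s\bC^{-1}\bD_s]=p_0\bC^{-1}+\sum_{k\ge1}p_k\,\bC^{-1}\circ\bC^{\circ k}$,
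and Lemma~\ref{lm_fiedler} applies to each term of the sum.
\end{proof}

For the randomisation method \eqref{eq_s}, $\E s_i^2=1$ and the variance of $s_i$ is
\[
 \vartheta_N=1-\frac2N\left(\frac{\Gamma((N+1)/2)}{\Gamma(N/2)}\right)^{2}.
\]

\begin{theorem}
\label{th_general}
Let $\bB$ and $\bR$ be any SPD matrices, let $\bH\in\mathbb{R}^{m\times n}$ with $m<n$,
and let the normalisation factors be estimated by randomisation with $N\ge1$ samples.
Then
\begin{equation}
 \E\,\Sh\succeq(1-\vartheta_N)\,\bS+\vartheta_N\,\Su,
 \qquad \E\,\widehat\chi\ge\vartheta_N,
 \qquad \frac1{2N+1}\le\vartheta_N\le\frac1{2N}.
 \label{eq_general}
\end{equation}
For each $N$, the infimum of $\E\,\widehat\chi$ over all such problems is
$\vartheta_N$.
\end{theorem}
\begin{proof}
The matrix inequality follows from Lemma~\ref{lm_pointwise} with $f(X)=|X|/\sqrt N$.
Since $\lambda_{\max}$ is convex,
$\E\,\kappa(\Sh)\ge\lambda_{\max}(\E\,\Sh)\ge\vartheta_N\kappa(\Su)$.

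The moments of the chi distribution give $\Cov(s_i,s_i^2)=\E s_i/N$ and
$\Var(s_i^2)=2/N$. By the Cauchy--Schwarz inequality,
$\vartheta_N\ge(\E s_i)^2/(2N)=(1-\vartheta_N)/(2N)$, which is the lower bound on
$\vartheta_N$. As $f$ is even, $p_1=0$. Therefore
$2\vartheta_N\le\sum_kkp_k=\E|\nabla f|^2=1/N$, which is the upper bound.

For the last statement, take $n=m+1$, $\bB=\bI_n$, $\bH=\one e_1^\tp$ and
$\bR=\bC=(1-\rho)\bI_m+\rho\one\one^\tp$, with $0<\rho<1$. Then $\kappa(\Su)=1+m$ and
$\kappa(\Sh)=1+s^\tp\bC^{-1}s$. By Equation~\eqref{eq_mehler}, as $m\to\infty$,
\[
 \E[s^\tp\bC^{-1}s]=(1-F(\rho))\Tr\bC^{-1}+F(\rho)\,\one^\tp\bC^{-1}\one
 =m\,\frac{1-F(\rho)}{1-\rho}+O(1).
\]
Letting $m\to\infty$ and then $\rho\to0$ gives
$\E\,\widehat\chi\to1-F(0)=\vartheta_N$.
\end{proof}

Theorem~\ref{th_general} holds at every resolution, on every mesh, and for every
correlation model, including any `reconditioned' one that is normalised in this way.
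To keep the expected condition number below a target $\kappa_\ast$, one must take
$2N+1\ge\kappa(\Su)/\kappa_\ast$. As an example, consider two-dimensional observations
with a spacing of $2$~km, equal background- and observation-error variances, and a
Gaussian background correlation function with a length-scale of $100$~km. On a large
domain, $\kappa(\Su)\approx2\pi(100/2)^2\approx1.6\times10^4$. With $N=100$, the
expected condition number is then at least about $78$, whatever correlation model is
chosen for $\bR$.

\subsection{Spectral properties of the $\bB$-preconditioned Hessian matrix}
\label{sec_sharp}

For diffusion operators, one might expect a far larger effect than
Theorem~\ref{th_general} guarantees. If the $s_i$ were independent, the matrix $\bI_m$
in Lemma~\ref{lm_pointwise} would be replaced by the diagonal of $\bC^{-1}$, which is
of order $h^{d-2\Mo}$. The sampling errors are spatially correlated, however, and the
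general bound turns out to be accurate to a factor of about two.

The reason can be seen heuristically. The highest-order differences in $\cA$ fall on
the rough factor, so Equation~\eqref{eq_white} suggests that, for a smooth $u$,
\[
 \cA\big((s-1)u\big)\approx\sqrt{\frac mN}\;u\;
 \frac{\sum_j\epsilon_jz_j}{\big(\sum_j\epsilon_j^2\big)^{1/2}} .
\]
The last fraction is a projection of white noise onto a slowly varying unit vector, so
it behaves like white noise of unit variance. To state this precisely, we set
\begin{equation}
 t=s-\one,\qquad \tau=\frac mN,\qquad
 \cE(u,u')=a(su,su')-a(u,u')-\tau\langle u,u'\rangle .
 \label{eq_def_E}
\end{equation}
In all limits $h\to0$, the sample size may be fixed or may depend on $h$ in any way
that is compatible with the stated conditions.

\begin{lemma}
\label{lm_key}
Let Assumption~\ref{as_R} hold, and let $N>12\Mo$. Then $\E\|t\|_{\Mo}^2\le c\tau$.
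Moreover, as $h\to0$,
\[
 \E\sup_{\|u\|_{\Mo+1}\le1}|\cE(u,u)|=o(1+\tau).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app_key}.
\end{proof}

\begin{theorem}
\label{th_sharp}
Let Assumptions~\ref{as_R} and~\ref{as_B} hold, and let $N>12\Mo$. Then, in the
spectral norm,
\[
 \E\,\Big\|\Sh-\bS-\frac1N(\Su-\bI_n)\Big\|=o\Big(1+\frac mN\Big)
 \qquad\text{as }h\to0 .
\]
\end{theorem}
\begin{proof}
Let $\mathbf{v}\in\mathbb{R}^n$ be a unit vector, and let $u=\bH\bU\mathbf{v}$. The
quadratic form of the matrix in question takes the value $\so^{-2}\cE(u,u)$ at
$\mathbf{v}$. Since $\bU^\tp\bH^\tp\bG^{-1}\bH\bU$ is an orthogonal projection,
$b(u,u)\le1$. Assumption~\ref{as_B} then gives $\|u\|_{\Mo+1}\le c$, and
Lemma~\ref{lm_key} applies.
\end{proof}

\begin{corollary}
\label{co_regimes}
Under the assumptions of Theorem~\ref{th_sharp}, we have
$\E\,\kappa(\Sh)\asymp1+m/N$. Moreover, as $h\to0$:
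\begin{enumerate}
\item[(i)] if $N/m\to0$, then $\E|N\widehat\chi-1|\to0$;
\item[(ii)] if $N/m\to\infty$, then $\E|\kappa(\Sh)-\kappa(\bS)|\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bound on $\E\,\kappa(\Sh)$ follows from Equations~\eqref{eq_exact_orders}
and~\eqref{eq_general}. The product inequality \eqref{eq_algebra} of
Appendix~\ref{app_structure} gives
$a(su,su)\le c(1+\|t\|_{\Mo}^2)\|u\|_{\Mo}^2$, so the upper bound follows from
Equation~\eqref{eq_rayleigh} and Lemma~\ref{lm_key}.

By Equation~\eqref{eq_exact_orders}, the largest eigenvalue of $\bS+(\Su-\bI_n)/N$ is
equal both to $\kappa(\Su)/N+O(1)$ and to $\kappa(\bS)+O(\tau)$. Since
$\kappa(\Su)/N\asymp\tau$, Theorem~\ref{th_sharp} gives (i) from the first expression
and (ii) from the second.
\end{proof}

In the circulant setting of Theorem~\ref{th_goux}, the non-trivial eigenvalues of the
approximating matrix in Theorem~\ref{th_sharp} are
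\[
 1+\lambda_i(\bG)\left(\frac1{\lambda_i(\bR)}+\frac1{N\so^2}\right),
\]
where $\so^2$ is the actual variance. The tuning rules of \citet{Goux_2022} act only on
the first term in the parentheses. When $N/m\to0$, the condition number is, to leading
order, that of a diagonal $\bR$ with variances inflated by the factor $N$. It no longer
depends on $\Mo$ or on the diffusion tensor of $\bR$.

\subsection{Lower bounds for other unbiased estimators}
\label{sec_unbiased}

We now ask whether the samples could be used more effectively. Let $\widehat g$ be any
square-integrable function of the $N$ vectors $\bV z_j$, which may combine information
from different points. We call it {\it unbiased on a family} of covariance matrices if,
for every member $\bQ'$ of the family close to $\bQ$, its $i$-th entry has mean
$[\bQ']_{ii}^{1/2}$ when the samples are drawn from $\mathcal{N}(0,\bQ')$. In this
subsection, $\Sh$ and $\widehat\chi$ are defined through Equation~\eqref{eq_Rhat} with
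$s=\widehat g/g$.

\begin{theorem}
\label{th_unbiased}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] Let $\widehat g$ be unbiased on the family of all SPD matrices. Then, for any
$\bB$, $\bR$ and $\bH$ with $m<n$,
\[
 \E\,\Sh\succeq\bS+\frac1{2N}(\Su-\bI_n),\qquad \E\,\widehat\chi\ge\frac1{2N}.
\]
\item[(ii)] Let Assumptions~\ref{as_R} and~\ref{as_B} hold, and let $\widehat g$ be
unbiased merely on the family of matrices $\bD\bQ\bD$, with $\bD$ positive and
diagonal. Then
\[
 \E\,\widehat\chi\ge\frac{1-o(1)}{N}\qquad\text{as }h\to0,
\]
uniformly in $N$ and in the estimator.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_unbiased}.
\end{proof}

Part~(ii) covers estimators that are tailored to the exact correlation matrix. Its
constant cannot be increased. Indeed, the randomisation estimate divided by
$(1-\vartheta_N)^{1/2}$ is unbiased on all SPD matrices. By
Corollary~\ref{co_regimes}, it satisfies $N\,\E\,\widehat\chi\to1$ when $N\to\infty$
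and $N/m\to0$.

\section{Accuracy of the analysis}
\label{sec_accuracy}

\subsection{The analysis error at full convergence}

A larger condition number could be offset by further iterations, but the additional
weight in \eqref{eq_substitution} also changes the minimiser. We measure the analysis
error at the observation points. If the increment at these points is $\bK\mathbf{d}$,
then the mean analysis-error variance is
\[
 \mathcal{V}(\bK,\bR)=\frac1m\Tr\big[(\bI_m-\bK)\bG(\bI_m-\bK)^\tp+\bK\bR\bK^\tp\big].
\]
This is minimised by $\bK_\ast=\bG(\bG+\bR)^{-1}$. The fully converged analysis with
randomised factors corresponds to $\Kh=\bG(\bG+\Rh)^{-1}$. We set
\[
 \sigma_{\rm opt}^2=\mathcal{V}(\bK_\ast,\bR),\qquad
 \widehat\sigma_{\rm a}^2=\mathcal{V}(\Kh,\bR).
\]
The second quantity is a random variable, since it depends on the samples $z_j$.

\begin{theorem}
\label{th_accuracy}
Let Assumptions~\ref{as_R} and~\ref{as_B} hold, let $N>12\Mo$, and let $h\to0$.
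\begin{enumerate}
\item[(i)] If $N/m\to\infty$, then
$\widehat\sigma_{\rm a}^2-\sigma_{\rm opt}^2\to0$ in probability.
\item[(ii)] If $N/m$ is bounded, then there is a constant $c>0$ such that
$\widehat\sigma_{\rm a}^2\ge\sigma_{\rm opt}^2+c$ with probability tending to one.
\item[(iii)] If $N/m\to0$, then for every $\delta>0$ we have
$\widehat\sigma_{\rm a}^2\ge\so^2-\delta$ with probability tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_accuracy}.
\end{proof}

Applying part~(ii) to subsequences shows that $N/m\to\infty$ is necessary as well as
sufficient for an asymptotically optimal analysis. By comparison, $m$ applications of
$\bV$ give the exact factors.

Part~(iii) applies, for example, with $N\asymp\sqrt m$. In that case the relative error
of each factor tends to zero, yet the background brings no benefit in the limit. If
$\so^2$ exceeds the mean background-error variance $\Tr\bG/m$ by a fixed margin, then the
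analysis is worse than the background with probability tending to one.

\subsection{Influence of filtering}

The lower bounds can be avoided by accepting a bias and exploiting the smoothness of
$g$. Smoothing of sampled variances is an established way of reducing their pointwise
error \citep{Raynaud_2009,Yaremchuk_2012}. In the present context, it removes the
dependence on $m$ altogether. Let $\Pi_k$ be the orthogonal projection onto the Fourier
modes whose wavenumbers are at most $k$ in modulus in each direction.

\begin{theorem}
\label{th_filter}
Let Assumptions~\ref{as_R} and~\ref{as_B} hold. Let $\Sh_{\rm f}$ be the Hessian matrix
obtained by replacing the randomisation estimate $\widehat g$ by $\Pi_k\widehat g$,
where $k=\lceil N^{1/(2\Mo+2)}\rceil$. Then, for all $h$ and all $N\ge1$,
\[
 \E\|\Sh_{\rm f}-\bS\|\le c\,N^{-1/(2\Mo+2)} .
\]
\end{theorem}
\begin{proof}
The relative error of the filtered estimate is
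$t_{\rm f}=\big(\Pi_kg-g+\Pi_k(gt)\big)/g$. By Lemma~\ref{lm_structure}(i),
$\|t_{\rm f}\|_{\Mo}\le c\,(k^{-1}+k^{\Mo}\|t\|_0)$. Since $\E\|t\|_0^2\le2/N$, we
obtain $\E\|t_{\rm f}\|_{\Mo}^2\le cN^{-1/(\Mo+1)}$. Next,
Lemma~\ref{lm_structure}(ii) and inequality~\eqref{eq_algebra} give, for any vectors
$t'$ and $u$,
\begin{equation}
 |a(u+t'u,u+t'u)-a(u,u)|\le c\,\big(\|t'\|_{\Mo}+\|t'\|_{\Mo}^2\big)\,a(u,u).
 \label{eq_relative}
\end{equation}
Taking $t'=t_{\rm f}$ and using $\kappa(\bS)\le c$ completes the proof.
\end{proof}

\section{Summary and conclusions}
\label{sec_conclusions}

A diffusion model for $\bR$ that is less smooth than the one for $\bB$ gives a condition
number that is bounded independently of the observation density. This follows from the
work of \citet{Goux_2022} for constant parameters on a circle. It remains true for
smooth anisotropic tensors on uniform periodic grids, provided that the normalisation is
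exact. In this article, we have determined how far the result extends when the
normalisation factors are estimated from $N$ samples.

With unfiltered randomisation, no correlation model can reduce the expected condition
number by a factor of more than $2N+1$ relative to a diagonal $\bR$. For the diffusion
models of Section~\ref{sec_diffusion}, with $N>12\Mo$ and $N/m\to0$, the factor is
asymptotically $N$, and no unbiased estimator improves on it. In that regime the
accuracy gained from modelling the correlations is lost as well. A pointwise tolerance
on the factors is therefore not a sufficient criterion when the inverse correlation
operator is the one applied. The sample size should instead be compared with
$\kappa(\Su)$, which can be estimated without a correlation model for $\bR$. If $N$ is
not large by this standard, the estimates should be filtered or obtained by another
method.

The results have limitations. Theorem~\ref{th_general} and
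Theorem~\ref{th_unbiased}(i) hold on arbitrary meshes, but the other results assume a
uniform grid in a fixed periodic domain, and we have given no rate of convergence in
Theorem~\ref{th_sharp}. The lower bounds concern estimates formed from independent
Gaussian samples, and do not apply to analytical approximations or to structured
probing vectors. Finally, we have bounded condition numbers and converged analysis
errors, not iteration counts. The size of these effects in an operational system remains
to be measured.

\appendix

\section{Difference operators on a periodic grid}
\label{app_structure}

In the appendices we write $M=\Mo$. Under Assumption~\ref{as_R}, $M\ge2$ and $M>d/2$.

\subsection{Basic inequalities}

A grid function has an expansion $u(x)=\sum_q\widehat u_qe^{2\pi\mathrm{i}q\cdot x}$,
where $q$ runs over the integer vectors with $-1/2<hq_k\le1/2$. We have
\[
 \|u\|_r^2=\sum_q\omega_q^{2r}|\widehat u_q|^2,\qquad
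 \omega_q^2=1+\frac4{h^2}\sum_k\sin^2(\pi hq_k)\asymp1+|q|^2 .
\]
For an integer $r\ge0$, it follows that
$\|u\|_r^2\asymp\sum_{|\alpha|\le r}\|\partial^\alpha u\|_0^2$, where $\alpha$ is a
multi-index. The Cauchy--Schwarz inequality gives
\begin{align}
 |u(x)|&\le\sum_q|\widehat u_q|\le c\|u\|_r\qquad(r>d/2),
 \label{eq_sobolev}\\
 |\partial^\alpha u(x)|^2&\le\|u\|_M^2\sum_q\omega_q^{2|\alpha|-2M},
 \label{eq_derivative}\\
 |u(x)-u(x')|^2&\le c\,\varpi(|x-x'|)\,\|u\|_M^2,
 \label{eq_modulus}
\end{align}
where $\varpi(\delta)=\sum_{q\in\mathbb{Z}^d}\min(1,\delta^2|q|^2)(1+|q|^2)^{-M}$. This
tends to zero with $\delta$, by dominated convergence. The Fourier coefficients of a
product form a cyclic convolution, and $\omega_{q+q'}\le\omega_q+\omega_{q'}$. Young's
inequality and \eqref{eq_sobolev} therefore give
\begin{equation}
 \|uu'\|_M\le c\,\|u\|_M\|u'\|_M .
 \label{eq_algebra}
\end{equation}

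Let $\Theta^\beta u(x)=u(x+h\beta)$ denote a shift. Then
$\partial_k^\tp=-\Theta^{-e_k}\partial_k$, and the discrete Leibniz rule reads
\begin{equation}
 \partial^\alpha(uu')=\sum_{0\le\beta\le\alpha}\binom\alpha\beta
 (\partial^\beta u)\,(\Theta^\beta\partial^{\alpha-\beta}u').
 \label{eq_leibniz}
\end{equation}
By a {\it difference operator of order $j$}, we mean a sum of a bounded number of terms
$\bD_\varphi\Theta^\beta\partial^\alpha$, where $|\alpha|\le j$, $\beta$ is bounded, and
$\varphi$ is the restriction of a function whose derivatives of each order are bounded
independently of $h$. By \eqref{eq_leibniz}, orders add under composition, and the
commutator of $\bD_\varphi$ and $\partial^\alpha$ has order $|\alpha|-1$. Also, an
operator of order $j$ is bounded from $\|\cdot\|_{r+j}$ to $\|\cdot\|_r$, uniformly in
$h$, for every integer $r\ge0$.

\subsection{Proof of Lemma~\ref{lm_structure}}

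We first prove the regularity estimate
\begin{equation}
 \|\bT u\|_j\asymp\|u\|_{j+2},\qquad j=0,1,2,\dots
 \label{eq_regularity}
\end{equation}
The upper bound holds because $\bT$ has order two. Since $\mu$ is uniformly positive
definite, $\|u\|_1^2\le c\langle\bT u,u\rangle$, and hence $\|u\|_1\le c\|\bT u\|_0$. For
$|\alpha|=j+1$, we have
\begin{align*}
 \langle\bT\partial^\alpha u,\partial^\alpha u\rangle
 &=\langle\partial^\alpha\bT u,\partial^\alpha u\rangle
 +\sum_{k,l}\big\langle(\bD_{\mu_{kl}}\partial^\alpha-\partial^\alpha\bD_{\mu_{kl}})
   \partial_lu,\;\partial_k\partial^\alpha u\big\rangle\\
 &\le c\,\big(\|\bT u\|_j+\|u\|_{j+1}\big)\,\|\partial^\alpha u\|_1 ,
\end{align*}
where one difference in the first term has been moved to the other side. Thus
$\|u\|_{j+2}\le c(\|\bT u\|_j+\|u\|_{j+1})$, and \eqref{eq_regularity} follows by
induction on $j$.

(i) For $y\in\mathbb{R}^d$, let $\bT_y$ be the operator built from the tensor
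$\mu(\cdot+y)$. Let $\delta_0$ be the grid function equal to $m$ at the origin and zero
elsewhere, and set $\Phi(y)=\langle\delta_0,\bT_y^{-M}\delta_0\rangle$. At a grid point
$y$, we have $\Phi(y)=g(y)^2$. Since $\bT_y\one=\one$, the spectral theorem gives
$\Phi(y)\ge\langle\delta_0,\one\rangle^2=1$.

By \eqref{eq_regularity},
$\langle\bT_y^Mu,u\rangle=\|\bT_y^{M/2}u\|_0^2\asymp\|u\|_M^2$ uniformly in $y$. Hence
$\bT_y^{-M}$ is uniformly bounded from $\|\cdot\|_{-M}$ to $\|\cdot\|_M$. Every
$y$-derivative of $\bT_y^{M/2}$ is a difference operator of order $M$, so every
$y$-derivative of $\bT_y^M$ is uniformly bounded from $\|\cdot\|_M$ to
$\|\cdot\|_{-M}$. By the formula for the derivative of an inverse, every $y$-derivative
of $\bT_y^{-M}$ is then uniformly bounded from $\|\cdot\|_{-M}$ to $\|\cdot\|_M$.
Finally, $\|\delta_0\|_{-M}^2=\sum_q\omega_q^{-2M}\le c$. Therefore $\Phi$,
$\Phi^{1/2}$ and $\Phi^{-1/2}$ have uniformly bounded derivatives of each order.

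(ii) By (i), $\bD_g$ and $\bD_g^{-1}$ are difference operators of order zero. In
particular, $\cA$ is a difference operator of order $M$. Both claims follow from
\eqref{eq_regularity}, since $\cA=\bT^{M/2}\bD_g$ and $\cA^\tp\cA=\bD_g\bT^M\bD_g$.

(iii) We apply (ii) on the model grid. In the positive-semidefinite order, $\bB$ lies
between constant multiples of the matrix with entries
$\sum_{q'}(1+|q'|^2)^{-\Mb}e^{2\pi\mathrm{i}q'\cdot(x-x')}$, where $q'$ runs over the
wavenumbers of that grid. These bounds are preserved by restriction to the observation
grid. As in the aliasing formula of \citet[Lemma~1]{Goux_2022}, the restricted matrix
has eigenvalues $m\sum_{q'\equiv q}(1+|q'|^2)^{-\Mb}$, the congruence being modulo
$1/h$. Since $2\Mb>d$, the terms with $q'\ne q$ sum to at most
$ch^{2\Mb}\le c\,\omega_q^{-2\Mb}$. The eigenvalues are therefore
$\asymp m\,\omega_q^{-2\Mb}$, which is Assumption~\ref{as_B}. \qed

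\section{Proof of Lemma~\ref{lm_key}}
\label{app_key}

We work along an arbitrary sequence $h\to0$, with arbitrary sample sizes $N>12M$. The
constants in $O(\cdot)$ do not depend on $h$ or $N$. For a random grid function $f$, an
estimate `in $L^p$' refers to $\max_x(\E|f(x)|^p)^{1/p}$.

\paragraph{Step 1: a product rule.}
Let $\varrho=m^{1/(2M)}$, so that $\varrho\to\infty$, $\varrho^M=\sqrt m$ and
$h\varrho\to0$. We say that $f$ is {\it tame in $L^p$} if, in $L^p$,
\[
 \partial^\alpha f=O(\varrho^{|\alpha|})\ \text{ for }|\alpha|\le M,
 \qquad
 \partial^\alpha f=o(\varrho^{|\alpha|})\ \text{ for }0<|\alpha|<M .
\]
For such an $f$ and a bounded shift, $\Theta^\beta f-f=O(h\varrho)=o(1)$ in $L^p$.

Let $f$ and $f'$ be tame in $L^p$ and $L^{p'}$, with $1/p''=1/p+1/p'\le1$. By
\eqref{eq_leibniz} and H\"older's inequality, $ff'$ is tame in $L^{p''}$. Moreover,
\begin{equation}
 \cA(ff')=f\,\cA f'+f'\,\cA f+o(\sqrt m)\qquad\text{in }L^{p''}.
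 \label{eq_product}
\end{equation}
To verify this, consider one term $\bD_\varphi\Theta^\beta\partial^\alpha$ of $\cA$. If
$|\alpha|<M$, it contributes $O(\varrho^{M-1})$ to each of the three expressions. If
$|\alpha|=M$, the intermediate terms of \eqref{eq_leibniz} are $o(\varrho^M)$. In each
of the two extreme terms, removing the shift from the undifferentiated factor causes an
error $o(1)\,O(\varrho^M)$.

\paragraph{Step 2: the samples and their mean square.}
For a linear functional $\ell$, we have
$\E\,\ell(\epsilon_j)^2=\max_u\ell(u)^2/a(u,u)$. By Lemma~\ref{lm_structure}(ii),
\eqref{eq_derivative} and \eqref{eq_modulus},
\begin{equation}
 \E|\partial^\alpha\epsilon_j(x)|^2\le c\sum_q\omega_q^{2|\alpha|-2M},
 \qquad
 \E|\epsilon_j(x)-\epsilon_j(x')|^2\le c\,\varpi(|x-x'|).
 \label{eq_sample}
\end{equation}
The sum is $O(1)$ for $\alpha=0$, and it equals $m$ for $|\alpha|=M$. For
$0<k=|\alpha|<M$, it is $O(1+\log m+h^{2M-2k-d})$. This is $o(\varrho^{2k})$, because
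$\varrho^{2k}=h^{-kd/M}$ and
\[
 2M-2k-d+kd/M=(2M-d)(1-k/M)>0 .
\]
Being Gaussian, $\epsilon_j$ is thus tame in every $L^p$ with $p<\infty$. By Step~1, so
is $\epsilon_j^2-\one$. We define
\[
 w=s^2-\one=\frac1N\sum_j(\epsilon_j^2-\one),\qquad
 y_j=\frac{\cA(\epsilon_j^2-\one)}{2\sqrt m},\qquad
 Y=\frac1{\sqrt N}\sum_jy_j=\frac{\cA w}{2\sqrt\tau}.
\]
The $y_j$ are independent and identically distributed, and they are centred because
$\bC$ has a unit diagonal. Equations~\eqref{eq_white} and~\eqref{eq_product}, together
with $\cA\one=O(1)$, give
\begin{equation}
 y_j=\epsilon_jz_j+o(1)\qquad\text{in every }L^p .
 \label{eq_y}
\end{equation}
For independent, identically distributed, centred variables $X_j$ and $p\ge2$, the
Marcinkiewicz--Zygmund inequality gives $\E|N^{-1/2}\sum_jX_j|^p\le c_p\E|X_1|^p$.
Hence, for every $p<\infty$, $\sqrt N\,w$ is tame in $L^p$ and $Y=O(1)$ in $L^p$.

\paragraph{Step 3: the square root.}
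Let $p_\ast=12M$. Since $Ns(x)^2$ has a chi-squared distribution with $N>p_\ast$
degrees of freedom,
\[
 \E\,s(x)^{-p_\ast}=\prod_{i=1}^{6M}\frac N{N-2i}\le c .
\]
We claim that $\sqrt N\,t$ is tame in $L^4$. The case $\alpha=0$ follows from
$|t|\le|w|$. For $1\le k=|\alpha|\le M$, we apply \eqref{eq_leibniz} to $s^2=\one+w$:
\[
 (s+\Theta^\alpha s)\,\partial^\alpha t
 =\partial^\alpha w-\sum_{\beta\ne0,\alpha}\binom\alpha\beta
 (\partial^\beta t)(\Theta^\beta\partial^{\alpha-\beta}t).
\]
We divide by $s+\Theta^\alpha s\ge s$ and argue by induction on $k$. H\"older's
inequality shows that $\sqrt N\,\partial^\alpha t$ is $O(\varrho^k)$ in
$L^{p_\ast/(3k-1)}$, and that it is $o(\varrho^k)$ there if $k<M$. The exponents match
because, with $i=|\beta|$, we have $1+(3i-1)+(3(k-i)-1)=3k-1$. As $p_\ast/(3M-1)>4$, the
claim follows. In particular, $\E\|t\|_M^2\le c\varrho^{2M}/N=c\tau$, which is the first
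assertion of the lemma.

Let $\xi=\cA t/\sqrt\tau$, which is $O(1)$ in $L^4$. Since $w=2t+t^2$,
Equation~\eqref{eq_product} with $f=f'=\sqrt N\,t$ gives $Y=s\xi+o(1)$ in $L^2$.
Therefore $\xi-Y/s$ is $o(1)$ in $L^{3/2}$. It is also $O(1)$ in $L^4$, so interpolation
yields
\begin{equation}
 \xi=Y/s+o(1)\qquad\text{in }L^2 .
 \label{eq_xi}
\end{equation}

\paragraph{Step 4: spatial averages.}
We write $X\rightharpoonup0$ if $\langle\one_\Omega,X\rangle\to0$ in probability for
every fixed box $\Omega$, where $\one_\Omega$ is its indicator function. If in addition
$X=O(1)$ in $L^p$, then the moments of $\langle\one_\Omega,X\rangle$ of order less than
$p$ tend to zero. We call $f$ {\it equicontinuous} if $f=O(1)$ in $L^2$ and
$\E|f(x)-f(x')|^2\to0$ as $|x-x'|\to0$, uniformly in $h$ and $N$.

If $X\rightharpoonup0$, $X=O(1)$ in $L^2$ and $f$ is equicontinuous, then
$fX\rightharpoonup0$. To see this, divide $\Omega$ into finitely many small boxes
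$\Omega_i$, and choose a grid point $x_i$ in each. The sum
$\sum_if(x_i)\langle\one_{\Omega_i},X\rangle$ tends to zero in probability. By the
Cauchy--Schwarz inequality, its mean absolute difference from
$\langle\one_\Omega,fX\rangle$ is arbitrarily small, uniformly in $h$, if the boxes are
small enough.

By the law of large numbers, $z_1^2-\one\rightharpoonup0$ and
$z_1z_2\rightharpoonup0$. By \eqref{eq_sample}, $\epsilon_1^2$ and
$\epsilon_1\epsilon_2$ are equicontinuous. Equation~\eqref{eq_y} then gives
$y_1^2-\epsilon_1^2\rightharpoonup0$ and $y_1y_2\rightharpoonup0$, and both fields are
bounded in every $L^p$. Now
\[
 Y^2-s^2=\frac1N\sum_j(y_j^2-\epsilon_j^2)+\frac2N\sum_{j<l}y_jy_l .
\]
The variables $\langle\one_\Omega,y_jy_l\rangle$ with $j<l$ are mutually orthogonal,
because the $y_j$ are independent and centred. Consequently, whatever the value of $N$,
\[
 \E|\langle\one_\Omega,Y^2-s^2\rangle|
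 \le\E|\langle\one_\Omega,y_1^2-\epsilon_1^2\rangle|
 +\big(2\,\E\langle\one_\Omega,y_1y_2\rangle^2\big)^{1/2}\to0 .
\]
The field $s^{-2}$ is equicontinuous. This follows from H\"older's inequality, since
$s^{-2}=O(1)$ in $L^{12}$ and, by \eqref{eq_sample}, the increments of $s^2$ over short
distances are uniformly small in every $L^p$. Hence $Y^2/s^2-\one\rightharpoonup0$, and
\eqref{eq_xi} gives
\begin{equation}
 \xi^2-\one\rightharpoonup0 .
 \label{eq_variation}
\end{equation}

\paragraph{Step 5: conclusion.}
Expanding the definition \eqref{eq_def_E} gives
\begin{equation}
 \cE(u,u')=a(tu,u')+a(u,tu')+\big[a(tu,tu')-\tau\langle u,u'\rangle\big].
 \label{eq_expand}
\end{equation}
First let $u$ and $u'$ be fixed trigonometric polynomials. These are tame in $L^\infty$,
so \eqref{eq_product} gives $\cA(tu)=\sqrt\tau\,(u\xi+o(1))$ in $L^4$, and likewise for
$u'$. The bracket in \eqref{eq_expand} is therefore
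$\tau\langle uu',\xi^2-\one\rangle$ plus a term of mean absolute value $o(\tau)$. By
\eqref{eq_variation} and Step~4, the whole bracket has mean absolute value $o(\tau)$.
Next,
\[
 \E|a(u,tu')|=\E|\langle\cA^\tp\cA u,tu'\rangle|\le c\,\E\|t\|_0
 \le c\sqrt{\tau/m}=o(1+\tau),
\]
and the same holds for $a(tu,u')$. Thus $\E|\cE(u,u')|=o(1+\tau)$. By expansion in a
finite basis, for each fixed $k$,
\[
 \E\sup_{\|u\|_{M+1}\le1}|\cE(\Pi_ku,\Pi_ku)|=o(1+\tau).
\]
For general $u$ and $u'$, Equations~\eqref{eq_algebra} and~\eqref{eq_expand} give
\[
 |\cE(u,u')|\le c\,(\|t\|_M+\|t\|_M^2+\tau)\,\|u\|_M\|u'\|_M,
\]
and the random factor has expectation at most $c(1+\tau)$. If $\|u\|_{M+1}\le1$, then
$\|u-\Pi_ku\|_M\le c/k$. The expectation in the lemma is therefore at most
$(o(1)+c/k)(1+\tau)$. Since $k$ is arbitrary, the proof is complete. \qed

\section{Proof of Theorem~\ref{th_unbiased}}
\label{app_unbiased}

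Both parts use the Cram\'er--Rao argument. After rescaling the samples and the estimator
by $\bD_g^{-1}$, we may assume that $\bQ=\bC$ and $\widehat g=s$. Let $\bP=\bC^{-1}$.
Since $\E s=\one$,
\begin{equation}
 \E\,\Ch^{-1}=\bP+\bP\circ\Cov(s).
 \label{eq_mean_precision}
\end{equation}
Consider a smooth curve in the family that passes through $\bC$ with tangent $\bZ$. The
Gaussian likelihood ratio along this curve is differentiable in mean square, and $s$ is
square-integrable. We may therefore differentiate the unbiasedness condition, which gives
\begin{equation}
 \E[s_i\,\ell_{\bZ}]=\tfrac12[\bZ]_{ii},\qquad
 \ell_{\bZ}=\tfrac12\sum_{j=1}^N
 \big(\epsilon_j^\tp\bP\bZ\bP\epsilon_j-\Tr(\bP\bZ)\big).
 \label{eq_score}
\end{equation}

(i) Let $w=N^{-1}\sum_j(\epsilon_j^2-\one)$, so that $\Cov(w)=2\,\bC^{\circ2}/N$. For
$\bZ=\bC e_ke_k^\tp\bC$, we have $\ell_{\bZ}=Nw_k/2$. Hence \eqref{eq_score} gives
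$\E[sw^\tp]=\bC^{\circ2}/N$, and
\[
 0\preceq\Cov(s-w/2)=\Cov(s)-\frac1{2N}\,\bC^{\circ2}.
\]
Equation~\eqref{eq_mean_precision}, the Schur product theorem and
Lemma~\ref{lm_fiedler} give $\E\,\Ch^{-1}\succeq\bP+\bI_m/(2N)$. This is the matrix
inequality. By convexity,
$\E\,\kappa(\Sh)\ge1+(\kappa(\Su)-1)/(2N)\ge\kappa(\Su)/(2N)$.

(ii) For $\bZ=e_ke_k^\tp\bC+\bC e_ke_k^\tp$, the variable $\ell_{\bZ}$ is the $k$-th
entry of $\psi=\sum_j(\epsilon_j\,(\bP\epsilon_j)-\one)$. Equation~\eqref{eq_score}
gives $\E[s\psi^\tp]=\bI_m$, and the formula for Gaussian fourth moments gives
$\Cov(\psi)=N(\bI_m+\bP\circ\bC)$. As the covariance matrix of
$s-\Cov(\psi)^{-1}\psi$ is positive semidefinite,
\[
 \Cov(s)\succeq\frac1N(\bI_m+\bP\circ\bC)^{-1}.
\]
Let $u$ be a leading eigenvector of $\bG$, scaled so that $b(u,u)=1$. Then
$\|u\|_M\le c$ and $u^\tp u=\so^2(\kappa(\Su)-1)\asymp m$. By
Equations~\eqref{eq_rayleigh} and~\eqref{eq_mean_precision},
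\begin{equation}
 \E\,\kappa(\Sh)\ge1+\frac1{N\so^2}
 \Tr\big[\bD_u\bP\bD_u(\bI_m+\bP\circ\bC)^{-1}\big].
 \label{eq_trace}
\end{equation}
The trace depends neither on $N$ nor on the estimator. It remains to show that it is at
least $(1-o(1))\,u^\tp u$.

Let $\Lambda=h^{d-2M}$, which tends to infinity. The matrix $\bP=\cA^\tp\cA/m$ has
entries $O(\Lambda)$, and they vanish unless $|x-x'|\le ch$. For such pairs,
\eqref{eq_sample} and \eqref{eq_modulus} give $[\bC]_{xx'}=1-o(1)$ and
$u(x)-u(x')=o(1)$, uniformly. Each row of $\bP$ has a bounded number of non-zero
entries, so in the spectral norm
\[
 \bI_m+\bP\circ\bC-\bP=o(\Lambda),\qquad
 \bD_u\bP\bD_u-\tfrac12(\bD_u^2\bP+\bP\bD_u^2)=o(\Lambda).
\]
Fix $\delta>0$, and let $\bP_\delta=\bP+\delta\Lambda\bI_m$. For small $h$, we have
$\bI_m+\bP\circ\bC\preceq\bP_\delta$. Since $\bP_\delta$ commutes with $\bP$ and
$\Tr\bP_\delta^{-1}\le m/(\delta\Lambda)$, the trace in \eqref{eq_trace} is at least
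\[
 \Tr[\bD_u\bP\bD_u\bP_\delta^{-1}]
 =\Tr[\bD_u^2\bP\bP_\delta^{-1}]+o(m)
 =u^\tp u-\delta\Lambda\Tr[\bD_u^2\bP_\delta^{-1}]+o(m).
\]
The vector $u$ is bounded by \eqref{eq_sobolev}. Lemma~\ref{lm_structure}(ii) and a
comparison of the sum with an integral then give
\[
 \delta\Lambda\Tr[\bD_u^2\bP_\delta^{-1}]
 \le c\sum_q\frac{\delta}{|hq|^{2M}+\delta}
 \le c\,\big(1+m\,\delta^{d/(2M)}\big).
\]
We divide by $u^\tp u\asymp m$, let $h\to0$, and then let $\delta\to0$. \qed

\section{Proof of Theorem~\ref{th_accuracy}}
\label{app_accuracy}

Dividing $\bG$ and $\bR$ by $\so^2$ does not change $\bK_\ast$ or $\Kh$, so we take
$\so=1$ and $\bR=\bC$.

(i) Here $\tau\to0$, and Lemma~\ref{lm_key} gives $\|t\|_M\to0$ in probability. Fix
$0<\delta<1$. By \eqref{eq_relative}, with probability tending to one,
$\bR\preceq(1+\delta)\Rh$ and $\Rh\preceq\bR/(1-\delta)$. Since $\Kh$ minimises
$\mathcal{V}(\cdot,\Rh)$,
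\[
 \sigma_{\rm opt}^2\le\mathcal{V}(\Kh,\bR)\le(1+\delta)\mathcal{V}(\Kh,\Rh)
 \le(1+\delta)\mathcal{V}(\bK_\ast,\Rh)
 \le\frac{1+\delta}{1-\delta}\,\sigma_{\rm opt}^2 .
\]
As $\sigma_{\rm opt}^2\le\mathcal{V}(\bI_m,\bR)=1$, this proves (i).

For the other two parts, we need the action of $\Kh$ on smooth vectors. Let $u$ be
deterministic, with $b(u,u)\le c$. The vector
$\widehat r=(\bI_m-\Kh)u=(\bG^{-1}+\Rh^{-1})^{-1}\bG^{-1}u$ satisfies
\[
 b(\widehat r,u')+a(s\widehat r,su')=b(u,u')\qquad\text{for all }u'.
\]
For $\theta\ge0$, define $r_\theta$ by
\[
 b(r_\theta,u')+a(r_\theta,u')+\theta\langle r_\theta,u'\rangle=b(u,u')
 \qquad\text{for all }u',
\]
so that $r_0=(\bI_m-\bK_\ast)u$. Testing each equation with its own solution shows that
$b(\widehat r,\widehat r)$, $b(r_\theta,r_\theta)$ and $\theta\|r_\theta\|_0^2$ are all
at most $b(u,u)$. In particular, $\widehat r$ and $r_\tau$ are bounded in
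$\|\cdot\|_{M+1}$. Their difference $v=r_\tau-\widehat r$ satisfies
\[
 b(v,v)+a(v,v)+\tau\|v\|_0^2=\cE(\widehat r,v).
\]
The left-hand side is at least $c(1+\tau)\|v\|_0^2$. Since $\cE$ is symmetric,
Lemma~\ref{lm_key} shows that the right-hand side has mean absolute value $o(1+\tau)$.
Therefore
\begin{equation}
 \|\widehat r-r_\tau\|_0\to0\qquad\text{in probability.}
 \label{eq_response}
\end{equation}

(ii) Take $u=\bG\one/m$. Then $b(u,u')=\langle\one,u'\rangle$ for all $u'$, and
$b(u,u)\le\lambda_{\max}(\bG)/m\le c$. Completing the square, and using
$\bG+\bR\succeq uu^\tp/b(u,u)$, we obtain
\[
 \widehat\sigma_{\rm a}^2-\sigma_{\rm opt}^2
 =\frac1m\Tr\big[(\Kh-\bK_\ast)(\bG+\bR)(\Kh-\bK_\ast)^\tp\big]
 \ge\frac{\|r_0-\widehat r\|_0^2}{b(u,u)} .
\]
Let $\mathbf{A}=m(\bG^{-1}+\bC^{-1})$, so that
$r_\theta=(\mathbf{A}+\theta\bI_m)^{-1}\one$. The function
$\phi(\lambda)=1/\lambda-1/(\lambda+\tau)$ is convex and decreasing for $\lambda>0$.
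Since $\|\one\|_0=1$, Jensen's inequality gives
\[
 \|r_0-r_\tau\|_0\ge\langle\one,\phi(\mathbf{A})\one\rangle
 \ge\phi\big(a(\one,\one)+b(\one,\one)\big).
\]
The argument of $\phi$ is bounded above and $\tau$ is bounded below, so the right-hand
side is bounded below by a positive constant. Together with \eqref{eq_response}, this
proves (ii).

(iii) Here $\tau\to\infty$, so $\|r_\tau\|_0\to0$. By \eqref{eq_response},
$\|\Kh u-u\|_0\to0$ in probability whenever $b(u,u)$ is bounded. Fix $k$, and let
$\varphi_1,\dots,\varphi_m$ be an orthonormal basis for $a$ whose first $m_k=(2k+1)^d$
elements span the range of $\Pi_k$. Then $\bC=\sum_i\varphi_i\varphi_i^\tp$, and hence
$\sum_i\|\varphi_i\|_0^2=1$. For $i\le m_k$, we have
$b(\varphi_i,\varphi_i)\le ck^{2(\Mb-M)}$. It follows that
\begin{equation}
 \widehat\sigma_{\rm a}^2\ge\frac1m\Tr[\Kh\bC\Kh^\tp]
 \ge\sum_{i\le m_k}\|\Kh\varphi_i\|_0^2
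 =1-\sum_{i>m_k}\|\varphi_i\|_0^2+o(1)\qquad\text{in probability.}
 \label{eq_lower}
\end{equation}

To bound the remaining sum, let $\varphi$ be orthogonal for $a$ to the range of $\Pi_k$,
and let $\psi$ solve $\cA^\tp\cA\psi=\varphi$. By Lemma~\ref{lm_structure}(ii),
\[
 \|\varphi\|_0^2=a(\psi,\varphi)=a(\psi-\Pi_k\psi,\varphi)
 \le ck^{-M}\|\psi\|_{2M}\|\varphi\|_M
 \le ck^{-M}\|\varphi\|_0\|\varphi\|_M .
\]
Fix $r$ with $d/2<r<M$. By \eqref{eq_sobolev} and interpolation between
$\|\cdot\|_0$ and $\|\cdot\|_M$, we obtain
$\varphi(x)^2\le ck^{2(r-M)}a(\varphi,\varphi)$. The maximum of
$\varphi(x)^2/a(\varphi,\varphi)$ over all such $\varphi$ is
$\sum_{i>m_k}\varphi_i(x)^2$. Averaging over $x$ shows that the last sum in
\eqref{eq_lower} is at most $ck^{2(r-M)}$, uniformly in $h$. Choosing $k$ large proves
(iii). \qed

\end{document}
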